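# When stable filters are few: entropy and the Liouville property for signals driven by random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of the set of stable filters when the signal is fixed and the sensor varies. The signal is a stationary i.i.d. composition of finitely many invertible measure-preserving maps of a compact metric space, so it is driven by a random walk on a group. It is observed in Gaussian noise through a continuous sensor, and sensors carry the uniform topology. Stability means that the filter forgets, in mean, both a known initial state (weakly) and an absolutely continuous prior (in total variation).

We show that the stable sensors are residual if and only if the signal has zero fibre entropy. Our main result concerns ergodic, essentially free actions. If the fibre entropy is positive and the walk is Liouville, then both forms of stability fail on an open dense set of sensors. The Liouville condition is sharp: for every other walk there is such an action for which neither the stable nor the unstable sensors are meagre. This gives a complete trichotomy for finite-range random walks in uniform i.i.d. scenery.

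## 1. Introduction

### 1.1. State space models and optimal filters

A state space model consists of a Markov chain $X_0,X_1,\dots$, called the *signal*, and of noisy *observations* $Y_1,Y_2,\dots$. Here $Y_t=h(X_t)+V_t$, where $V_t$ is Gaussian noise and $h$ is called the *sensor*. The *optimal filter* is the conditional law of $X_t$ given $Y_1,\dots,Y_t$. It is computed recursively from a prior law for $X_0$, and it is *stable* if the influence of the prior fades with time. Stability is the usual route to approximations whose errors are uniform in time.

### 1.2. Stability of the optimal filter

Crisan, López-Yela and Míguez [6] asked whether stable filters are "many" or "few" in a given class of models. By truncating likelihoods, they approximated a class of models with positive transition densities by stable models, in a topology of pointwise convergence.

Most of the general theory suggests that stable filters are many. Kunita [12] asserted that the filter inherits ergodicity from any signal with trivial tail. A gap in his proof was found in [1]. Van Handel [18] then established the conclusion for nondegenerate observations of signals that converge to equilibrium in total variation. Without such mixing, filters with absolutely continuous priors still merge weakly under observability conditions [16, 17]. For deterministic hyperbolic signals with smooth priors, see [13].

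The known counterexamples with noisy observations are special. Van Handel [19] constructed a signal with trivial tail, based on a recurrent random walk in random scenery, whose filter is unstable for one symmetric sensor and small noise. Rebeschini and van Handel [14] found a lattice model with infinite-dimensional observations that is unstable for small noise, again because of a symmetry. These examples do not show whether instability can survive a perturbation of the sensor.

Two works outside filtering theory are related to ours. Jeong and Pernice [8] prove that a uniformly random word passes information at a positive rate through every nontrivial deletion channel. This is an analogue, for one walk and one sensor, of the inequality $R(h)>0$ that we need below. Kim and Lamacraft [11] study the inference of a random walk from noisy images as a directed polymer. They find a phase transition on trees and give evidence that there is none on the line.

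### 1.3. Contributions

We consider stationary signals $X_t=X_0\cdot S_t$, where $S_t$ is a finite-range random walk on a group that acts by measure-preserving maps. Examples include chaotic maps iterated according to a noisy clock, random compositions of volume-preserving diffeomorphisms, and a random scenery seen from a moving probe. The transition kernels are discrete, so convergence in total variation typically fails even when the tail is trivial.

Two entropies govern the answer. The *fibre entropy* $\mathsf e$ measures the chaos of the dynamics when the steps of the walk are known. The *asymptotic entropy* $\mathsf a$ depends on the walk alone, and the walk is *Liouville* when $\mathsf a=0$. For continuous sensors with the uniform topology, and stability as in Definition 2.1, we prove the following.

1. The stable sensors are residual if and only if $\mathsf e=0$ (Theorem 3.5).
2. If the action is ergodic and essentially free, $\mathsf e>0$ and $\mathsf a=0$, then both forms of stability fail on an **open dense** set of sensors (Theorem 4.5).
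3. For a walk in uniform i.i.d. scenery on an infinite group, the stable sensors are residual if the walk is recurrent. They are nowhere dense if it is transient and Liouville, and neither residual nor meagre otherwise (Theorem 5.2).

The second statement is the main result. Take, for instance, the chain on the two-dimensional torus that applies Arnold's cat map or stays put according to a fair coin. It has trivial tail. Yet Kunita's conclusion fails for an open dense set of continuous sensors, at any prescribed noise level. For these sensors, no scheme that forgets the initial state can reproduce the exact forecasts to arbitrary accuracy uniformly in time (Corollary 4.6).

The proof adds to a given sensor a faint, slowly varying message about the orbit of the signal. The difficulty is that the observer does not know where on the orbit the signal is. We arrange that the message carries more information than is needed to locate its source.

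Several of the tools are borrowed: min-wise hashing [4], random binning [5], indexing of the pieces of a message as in coding for shuffling channels [15], and the structure theorem for approximate groups [3]. The link between stability and information rates in Section 3 adapts arguments from [2, 14, 16].

### 1.4. Organisation of the paper

Section 2 describes the models. Section 3 relates stability to an information rate and proves the first result. Section 4 proves generic instability, Section 5 treats random sceneries, and Section 6 concludes. Three proofs are deferred to appendices.

### 1.5. Notation

- $(f,\nu)=\int f\,d\nu$, and $D_{tv}$ is the total variation distance.
- $y_{s:t}=(y_s,\dots,y_t)$, and $|F|$ is the cardinality of a finite set $F$.
- $H$ and $I$ denote Shannon entropy and mutual information, in nats, and $H_b$ is the binary entropy function. We use their standard properties [5] freely.
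- A *partition* is a Borel function $\alpha$ on the state space with finitely many values. We write $|\alpha|$ for the number of values and $\alpha_{1:n}=(\alpha(X_1),\dots,\alpha(X_n))$.

## 2. State space models driven by random walks

### 2.1. The models

Let $\pi$ be a Borel probability measure on a compact metric space $\mathcal X$. A group $G$, with identity $1$, acts on the right by $\pi$-preserving Borel maps $x\mapsto x\cdot g$. Let $\mu$ be a probability measure on $G$ whose support is finite and generates $G$ as a group. We write $B_k$ for the set of products of at most $k$ elements of this support and their inverses.

Let $\omega=(\omega_t)_{t\ge1}$ be i.i.d. with law $\mu$, and put $S_t=\omega_1\cdots\omega_t$. The model is
$$
X_t=X_0\cdot S_t,\qquad Y_t=h(X_t)+V_t .
$$
Here $X_0\sim\pi$, the $V_t$ are i.i.d. standard Gaussian vectors in $\mathbb R^m$, and $X_0,\omega,V$ are independent. Each $X_t$ has law $\pi$ and is independent of the whole sequence $\omega$. Taking $G$ free, we obtain every i.i.d. composition of finitely many invertible $\pi$-preserving maps.

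Sensors belong to $\mathcal H=C(\mathcal X,\mathbb R^m)$ with the supremum norm, and the noise level is absorbed into $h$. In proofs we also allow bounded Borel $h$. The *reversed model* has steps $\omega_t^{-1}$ and describes the signal read backwards in time.

### 2.2. Two entropies

For a partition $\alpha$, subadditivity gives
$$
\mathsf e(\alpha):=\lim_n \tfrac1nH(\alpha_{1:n}\mid\omega)=\inf_n \tfrac1nH(\alpha_{1:n}\mid\omega).
$$
The *fibre entropy* is $\mathsf e=\sup_\alpha\mathsf e(\alpha)$; see [10]. We have
$$
H(\alpha_{1:n}\mid\omega)\le \log|\alpha|\;\mathbb E|\{S_1,\dots,S_n\}|,
$$
and $n^{-1}\mathbb E|\{S_1,\dots,S_n\}|$ tends to the probability that the walk never returns. Hence $\mathsf e>0$ forces the walk to be transient.

The *asymptotic entropy* is $\mathsf a=\lim_n H(S_n)/n$. We use two facts from [7, 9]. First, $H(S_n)-H(S_{n-1})$ decreases to $\mathsf a$. Second,
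$$
-\tfrac1n\log\mu^{*n}(S_n)\to\mathsf a\quad\text{almost surely.}\tag{2.1}
$$
We call the walk *Liouville* if $\mathsf a=0$, which is equivalent to triviality of its Poisson boundary. Recurrent walks and walks on groups of subexponential growth are Liouville. The reversed model has the same values of $\mathsf e$ and $\mathsf a$.

### 2.3. Stability

For a prior $\nu$, let $\pi_t^\nu$ be the filter and let $\xi_t^\nu$ be the predictive law of $X_t$ given $Y_{1:t-1}$. We omit the superscript when $\nu=\pi$, and write $\pi_t^x,\xi_t^x$ when $\nu=\delta_x$. Expectation with $X_0\sim\nu$ is denoted by $\mathbb E^\nu$.

**Definition 2.1.** Consider the following properties.

- **(S1)** $\mathbb E|(f,\pi_t^{X_0})-(f,\pi_t)|\to0$ for every bounded Borel $f$.
- **(S2)** $\mathbb E^\nu D_{tv}(\pi_t^\nu,\pi_t)\to0$ for every $\nu\ll\pi$.

A sensor is *stable* if both hold, and *totally unstable* if both fail.

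Property (S1) is the notion used in [14]. It suffices to check it for continuous $f$, because both random measures have mean $\pi$. Property (S2) is a version in mean of the weak stability of [6].

By martingale convergence, (S1) follows from Kunita's identity
$$
\bigcap_n\sigma(Y_{\le0},X_{\le -n})=\sigma(Y_{\le 0})
$$
for the two-sided stationary model. If (S1) fails, the identity therefore fails. The filter then has more than one invariant measure with barycentre $\pi$, by [19, Theorem 1.1].

**Remark 2.2.** Suppose that the action is ergodic and $\mu(1)>0$. The transition operator $\kappa$ on $L^2(\pi)$ is then an average of the identity and a contraction, so $\|\kappa^{t+1}-\kappa^t\|\to0$. The mean ergodic theorem gives $\kappa^tf\to(f,\pi)$, and the same holds for the reversed chain. The sensor $h=0$ is thus stable, and any instability is created by the observations.

## 3. The information rate of the initial state

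### 3.1. A criterion for stability

Let $g^y(x)$ be the standard Gaussian density evaluated at $y-h(x)$. The forecast densities of $Y_t$, with and without knowledge of $X_0$, are
$$
p_t(y)=(g^y,\xi_t^{X_0}),\qquad q_t(y)=(g^y,\xi_t).
$$
Put $d_t=I(X_0;Y_t\mid Y_{1:t-1})=\mathbb E\int p_t\log(p_t/q_t)$.

**Lemma 3.1.** *The sequence $d_t$ is nonincreasing, so*
$$
R(h):=\lim_t d_t=\lim_n\tfrac1n I(X_0;Y_{1:n})
$$
*exists. If $\|h-h'\|_{L^2(\pi)}\le\delta\le\frac12$, then $|R(h)-R(h')|\le(2m+1)\delta$.*

*Proof.* Write $\mathsf h$ for differential entropy. Then
$$
d_t=\mathsf h(Y_t\mid Y_{1:t-1})-\mathsf h(Y_t\mid Y_{1:t-1},X_0).
$$
The first term is nonincreasing by stationarity. The second is nondecreasing, because the Markov property gives $\mathsf h(Y_{t+1}\mid Y_{1:t},X_0)\ge\mathsf h(Y_{t+1}\mid Y_{2:t},X_1)$.

For the continuity, write
$$
I(X_0;Y_{1:n})=I(X_{1:n};Y_{1:n})-I(X_{1:n};Y_{1:n}\mid X_0).
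$$
The observation for $h'$ can be realised as the sum of
$$
h(X_t)+\sqrt{1-\delta}\,V_t'\quad\text{and}\quad(h'-h)(X_t)+\sqrt\delta\,V_t'',
$$
with independent standard noises. These two sequences are conditionally independent given the signal, so their informations about $X_{1:n}$ are subadditive.

The second sequence carries at most $n\delta/2$. The first carries at most $-\frac{nm}2\log(1-\delta)\le nm\delta$ more than $Y_{1:n}$, since adding independent noise increases differential entropy. Both bounds also hold given $X_0$. Exchanging $h$ and $h'$, we see that each of the two terms changes by at most $n(m+\frac12)\delta$. ∎

We write $R^*(h)$ for the rate of the reversed model. A sensor is *separating* if it generates the Borel $\sigma$-field of $\mathcal X$ modulo $\pi$-null sets.

**Lemma 3.2.**

1. *There is $C_h<\infty$ such that $R(h)^2\le C_h\,\mathbb E\|p_t-q_t\|_{L^1}$ for all $t$. If $R(h)>0$, then (S1) fails.*
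2. *If $R(h)=0$ and $h$ is separating, then (S1) holds.*
3. *Property (S2) holds if and only if the reversed model satisfies (S1).*

*Proof.* See Appendix A. ∎

**Lemma 3.3.** *The separating sensors are residual in $\mathcal H$.*

*Proof.* Fix $f\in C(\mathcal X)$ and $\varepsilon>0$. The set of $h$ such that $\|f-\psi\circ h\|_{L^1(\pi)}<\varepsilon$ for some bounded Lipschitz $\psi$ is open.

This set is also dense. Given $h$, choose finitely many disjoint compact sets of small diameter whose union has measure close to $1$. By Tietze's theorem, a small perturbation of $h$ is constant on each of them, with distinct values, and it belongs to the set. Now intersect over rational $\varepsilon$ and a countable dense family of $f$. ∎

### 3.2. When stable filters are many

**Proposition 3.4.** *Every sensor satisfies $R(h)\le\mathsf e$. If $h$ is separating, then $R(h/\sigma)\to\mathsf e$ as $\sigma\downarrow0$.*

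*Proof.* If $h$ takes finitely many values, then
$$
I(X_0;Y_{1:n})\le I(X_0;h_{1:n},\omega)=H(h_{1:n}\mid\omega).
$$
Lemma 3.1 extends the bound $R(h)\le\mathsf e$ to all $h$.

For a partition $\alpha$, independence of the $\omega_t$ gives
$$
\begin{aligned}
I(X_0;\alpha_{1:n})&=H(\alpha_{1:n}\mid\omega)+I(\omega;\alpha_{1:n})-H(\alpha_{1:n}\mid X_0)\\
&\ge n\,\mathsf e(\alpha)+(n-1)\,I\big(\omega_1;\alpha(X_0),\alpha(X_1)\big)-nH(X_1\mid X_0).
\end{aligned}
$$
Also,
$$
I(X_0;Y_{1:n})\ge I(X_0;\alpha_{1:n})-nH(\alpha(X_1)\mid Y_1).
$$
For the sensor $h/\sigma$ we have $\sigma Y_1\to h(X_1)$. If $h$ is separating, $\alpha$ is a limit in probability of continuous functions of $h$. Fano's inequality then gives $H(\alpha(X_1)\mid Y_1)\to0$ as $\sigma\downarrow0$.

Finally, refine $\alpha$ along an increasing sequence of partitions that generates the Borel sets. Then $\mathsf e(\alpha)$ does not decrease, and $I(\omega_1;\alpha(X_0),\alpha(X_1))$ increases to $I(\omega_1;X_0,X_1)=H(X_1\mid X_0)$. Thus $\liminf_{\sigma\downarrow0}R(h/\sigma)\ge\mathsf e(\alpha)$ for every $\alpha$. ∎

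**Theorem 3.5.** *Consider any model of Section 2.1.*

1. *If $\mathsf e=0$, every separating sensor is stable. In particular, the stable sensors are residual.*
2. *If $\mathsf e>0$ and $h\in\mathcal H$ is separating, then $h/\sigma$ is an interior point of the set of totally unstable sensors for all small $\sigma$. In particular, the stable sensors are not dense.*

*Proof.* Apply Proposition 3.4 to the model and to its reversal, and use Lemmas 3.1–3.3. ∎

## 4. Generic instability

Theorem 3.5 produces instability only for accurate sensors. We now show that it occurs arbitrarily close to every sensor, under the following hypothesis.

**Assumption 4.1.** The action is ergodic and essentially free, that is, $\pi\{x:x\cdot g=x\}=0$ for $g\ne1$. Moreover, $\mathsf e>0$ and $\mathsf a=0$.

This assumption is in force throughout the section. It implies that the stationary chain $X$ is ergodic.

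### 4.1. Slowly varying labels

For a finite nonempty $F\subset G$, define
$$
\iota(F)=\sum_{s\in B_1}\frac{|sF\,\triangle\,F|}{|F|},\qquad \varphi_F(g)=\frac{|F\cap gF|}{|F|}.
$$
The first lemma provides almost invariant sets that the walk nevertheless leaves in polynomial time.

**Lemma 4.2.** *There is an integer $c\ge1$ such that, for every large $r$, some finite $F\subset G$ satisfies*
$$
\iota(F)\le\frac1r,\qquad\sum_{t\ge0}\mathbb E\,\varphi_F(S_t)\le r^c .
$$

*Proof.* See Appendix B. ∎

Two observations turn such sets into slowly varying functions of the state.

- **Marks.** Give the points of $G$ independent uniform marks in $[0,1]$. The points of least mark in two finite sets $C$ and $C'$ coincide with probability $|C\cap C'|/|C\cup C'|$, as in [4].
- **Names.** For a finite $B\subset G$, essential freeness provides a partition $\theta$ such that $g\mapsto\theta(x\cdot g)$ is injective on $B$ for all $x$ outside a set of arbitrarily small measure. Any partition of small enough mesh will do. Independent marks attached to the values of $\theta$ then act as independent marks on $B$.

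The next lemma constructs a label that changes rarely and has bounded entropy per sample, yet seldom repeats over an arbitrarily long horizon.

**Lemma 4.3.** *For every $\eta\in(0,1)$ there is $K<\infty$ with the following property. For every $\delta>0$ there are an integer $Q$ and a number $\rho\in(0,\delta]$ such that, for all large multiples $n$ of $Q$, there exist a partition $\lambda$ and a set $\mathcal T\subset\{1,\dots,n\}$ satisfying:*

1. *$\mathcal T$ has exactly $\rho Q$ points in each interval $(jQ,(j+1)Q]\subset(0,n]$, hence $N=\rho n$ points in all;*
2. *$\mathbb P(\lambda(X_1)\ne\lambda(X_0))\le\delta$;*
3. *$\Lambda=(\lambda(X_t))_{t\in\mathcal T}$ has entropy at most $KN$;*
4. *the expected number of entries of $\Lambda$ that equal an earlier entry is at most $\eta N$.*

*Proof.* See Appendix C. ∎

It is essential that $K$ does not depend on $\delta$, and that $\rho$ does not depend on $n$.

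### 4.2. A message about the initial state

**Proposition 4.4.** *There is an integer $M$ with the following property. For every $\delta>0$ there are a Borel function $\chi:\mathcal X\to\{1,\dots,M\}$, an integer $n$ and a nonempty set $\mathcal T\subset\{1,\dots,n\}$ such that $\mathbb P(\chi(X_1)\ne\chi(X_0))\le\delta$ and*
$$
I\big(X_0;(\chi(X_t))_{t\in\mathcal T^k}\big)\ge k|\mathcal T|\qquad\text{for all }k\ge1,
$$
*where $\mathcal T^k=\mathcal T+\{0,n,\dots,(k-1)n\}$.*

*Proof.* **Step 1: construction.** Choose $\alpha$ with $\mathsf e(\alpha)>0$, and put
$$
\eta=\frac{\mathsf e(\alpha)}{4\log|\alpha|}.
$$
Take $K$ from Lemma 4.3, and then $M$ such that
$$
\eta\log(M/2)\ge2K+4.\tag{4.1}
$$
We may assume that $\delta\le\frac12$ is so small that
$$
\delta(K+2\log M)\le\tfrac14\mathsf e(\alpha),\qquad H_b(\delta)+\delta\log M\le1.\tag{4.2}
$$
Apply Lemma 4.3 with $\delta/2$ to obtain $Q$ and $\rho$. Since $\mathsf a=0$, some multiple $L$ of $Q$ satisfies
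$$
H(S_L)\le\rho L.\tag{4.3}
$$

Choose $F$ with $\iota(F)\le\delta/(4L)$. Choose names $\theta$ that are injective on $B_1F$ outside a set of measure at most $\delta/(4L)$, and attach independent marks to them. Let $u(x)\in F$ minimise the mark of $\theta(x\cdot u)$, with ties broken in a fixed order. Put $\operatorname{sel}(x)=x\cdot u(x)$. On average over the marks, and hence for some fixed choice of them,
$$
\mathbb P\big(\operatorname{sel}(X_1)\ne\operatorname{sel}(X_0)\big)\le\frac{\delta}{2L}.\tag{4.4}
$$

Let $L'$ be a multiple of $L$ with $\log|F|\le L'\mathsf e(\alpha)/4$, and define the partition
$$
Z(x)=\big(\alpha(\operatorname{sel}(x)\cdot g)\big)_{g\in F^{-1}B_{L'}} .
$$
The bound (4.4) also holds for $Z$. Moreover, the triple $(\omega,Z(X_t),u(X_t))$ determines $\alpha(X_s)$ whenever $|s-t|\le L'$.

Choose a multiple $n$ of $L'$ so large that Lemma 4.3 applies and, with $N=\rho n$,
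$$
H(Z_{1:n}\mid\omega)\le n\,\mathsf e(Z)+N.\tag{4.5}
$$
Let $\lambda$ and $\mathcal T$ be given by that lemma. Finally, set
$$
\chi(x)=\Psi\big(\lambda(x),Z(x)\big),
$$
where $\Psi$ is a table with entries in $\{1,\dots,M\}$. For every table, $\mathbb P(\chi(X_1)\neq\chi(X_0))\le\delta$.

For now, let the entries of $\Psi$ be uniform, independent of one another and independent of the signal. Write $\lambda^i,Z^i,\chi^i$ for the values at the $i$th time of $\mathcal T$, and put $\Xi=(\chi^1,\dots,\chi^N)$.

**Step 2: $Z^i$ is often hard to guess.** Let $\nu_i$ be the conditional law of $Z^i$ given
$$
\mathcal G_i=\sigma(\omega,\Psi,\Lambda,\chi^1,\dots,\chi^{i-1}).
$$
Call $i$ *light* if $\nu_i(Z^i)\le1/M$, and *heavy* otherwise. Let $N_0$ be the number of light indices.

Fewer than $M$ values have $\nu_i$-mass above $1/M$. Given $\mathcal G_i$, a symbol from an alphabet of size $M$ therefore suffices to say whether $i$ is heavy and, if it is, to identify $Z^i$.

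Split $\{1,\dots,n\}$ into blocks of length $L'$. Each contains $\rho L'$ times of $\mathcal T$. Reveal $\omega,\Psi,\Lambda,\Xi$ and the $N$ symbols just described. On a block with a heavy index, at most $|F|$ possibilities remain for the sequence of values of $\alpha$. There are at most $N_0/(\rho L')$ other blocks. Hence
$$
n\,\mathsf e(\alpha)\le H(\alpha_{1:n}\mid\omega,\Psi)\le N(K+2\log M)+\frac n{L'}\log|F|+\frac{\mathbb E N_0}{\rho}\log|\alpha| .
$$
Each of the first two terms on the right is at most $n\,\mathsf e(\alpha)/4$. It follows that $\mathbb EN_0\ge2\eta N$.

**Step 3: the message has large entropy.** Call $i$ *new* if $\lambda^i\notin\{\lambda^1,\dots,\lambda^{i-1}\}$. By Step 2 and Lemma 4.3, the expected number of indices that are both light and new is at least $\eta N$. We have
$$
H(\chi^i\mid\mathcal G_i)=\mathbb E\Big[-\log\sum_z\nu_i(z)\,\mathbf 1\{\Psi(\lambda^i,z)=\Psi(\lambda^i,Z^i)\}\Big],
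$$
and the integrand is nonnegative.

The law $\nu_i$ depends on $\Psi$ only through the rows $\lambda^1,\dots,\lambda^{i-1}$. Condition on these rows and on $(X_0,\omega)$. If $i$ is new, the row $\lambda^i$ is still uniform, so the sum has conditional mean at most $\nu_i(Z^i)+1/M$. If $i$ is also light, this is at most $2/M$. Jensen's inequality and the chain rule give
$$
H(\Xi\mid\Lambda,\omega,\Psi)\ge\eta N\log(M/2).
$$
We now fix a table $\Psi$ for which
$$
H(\Xi\mid\Lambda,\omega)\ge\eta N\log(M/2).\tag{4.6}
$$

**Step 4: long horizons.** Since $\Xi$ is a function of $(\Lambda,Z_{1:n})$, the bounds (4.5) and (4.6) yield
$$
H(Z_{1:n}\mid\Xi,\Lambda,\omega)\le n\,\mathsf e(Z)+N-\eta N\log(M/2).
$$
Let $\Xi^{(k)}=(\chi(X_t))_{t\in\mathcal T^k}$. Stationarity and subadditivity give
$$
kn\,\mathsf e(Z)\le H(Z_{1:kn}\mid\omega)\le H(\Xi^{(k)})+kH(\Lambda)+kH(Z_{1:n}\mid\Xi,\Lambda,\omega).
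$$
Therefore
$$
H(\Xi^{(k)})\ge kN\big(\eta\log(M/2)-K-1\big).\tag{4.7}
$$

Now suppose that $X_0$ is known. Revealing $S_L,S_{2L},\dots,S_{kn}$ costs entropy at most $kN$, by (4.3). Revealing the labels at the times of $\mathcal T^k$ costs at most $kKN$.

For $t\in\mathcal T^k$, let $t'$ be the largest multiple of $L$ not exceeding $t$. We can then guess $\chi(X_t)$ by $\Psi(\lambda(X_t),Z(X_{t'}))$. By (4.4), the guess is wrong with probability at most $\delta$. Fano's inequality and (4.2) give
$$
H(\Xi^{(k)}\mid X_0)\le kN(K+2).\tag{4.8}
$$
Subtracting (4.8) from (4.7) and using (4.1), we obtain $I(X_0;\Xi^{(k)})\ge kN$. ∎

### 4.3. When stable filters are few

**Theorem 4.5.** *Under Assumption 4.1, the set*
$$
\mathcal U=\{h\in\mathcal H:\ R(h)>0,\ R^*(h)>0\}
$$
*is open and dense in $\mathcal H$, and all its elements are totally unstable. In particular, the stable sensors are nowhere dense.*

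*Proof.* By Lemmas 3.1 and 3.2, $\mathcal U$ is open and consists of totally unstable sensors. The reversed model also satisfies Assumption 4.1. It therefore suffices to show that the open set $\{R>0\}$ is dense.

Fix $h\in\mathcal H$ and $\varepsilon>0$, and let $M$ be as in Proposition 4.4. Choose $\gamma\in(0,\frac14)$ with $H_b(2\gamma)+2\gamma\log M\le\frac12$. Denote first coordinates by the superscript $(1)$. By the ergodic theorem, there is $\ell$ such that
$$
\mathbb P\Big(\Big|\frac1\ell\sum_{t=1}^\ell Y_t^{(1)}-(h^{(1)},\pi)\Big|\ge\frac{\varepsilon}{2M}\Big)\le\gamma .
$$
Apply Proposition 4.4 with $\delta=\gamma/\ell$. Let $h'$ be obtained by adding $\varepsilon\chi/M$ to the first coordinate of $h$, and let $Y'$ be the corresponding observations.

With probability at least $1-\gamma$, the value $\chi(X_s)$ is constant for $t\le s\le t+\ell$. Rounding the average of the first coordinates of $Y'_{t+1:t+\ell}$ therefore recovers $\chi(X_t)$, with error probability at most $2\gamma$. By Fano's inequality, $H(\chi(X_t)\mid Y'_{t+1:t+\ell})\le\frac12$. Hence
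$$
I(X_0;Y'_{1:kn+\ell})\ge k|\mathcal T|-\tfrac12k|\mathcal T|,
$$
and so $R(h')\ge|\mathcal T|/(2n)>0$.

Finally, approximate $\chi/M$ in $L^2(\pi)$ by a continuous function with values in $[0,1]$. Lemma 3.1 gives $h''\in\mathcal H$ with $\|h''-h\|_\infty\le\varepsilon$ and $R(h'')>0$. ∎

This instability obstructs uniform approximation by stable schemes.

**Corollary 4.6.** *Let $h\in\mathcal U$, and let $\hat p_t$ be forecast densities computed from $(X_0,Y_{1:t-1})$. Suppose that they forget $X_0$, in the sense that $\mathbb E\|\hat p_t-\hat q_t\|_{L^1}\to0$ for some densities $\hat q_t$ computed from $Y_{1:t-1}$ alone. Then*
$$
\liminf_{t\to\infty}\mathbb E\|\hat p_t-p_t\|_{L^1}\ge \frac{R(h)^2}{2C_h}>0 .
$$

*Proof.* Since $q_t=\mathbb E[p_t\mid Y_{1:t-1}]$, Jensen's inequality gives $\mathbb E\|q_t-\hat q_t\|_{L^1}\le\mathbb E\|p_t-\hat q_t\|_{L^1}$. Thus $\mathbb E\|p_t-q_t\|_{L^1}\le2\,\mathbb E\|p_t-\hat q_t\|_{L^1}$, and Lemma 3.2 applies. ∎

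## 5. Example: random walks in random scenery

Let $G$ be infinite, and let $\mathcal A$ be a finite set with at least two elements. Take $\mathcal X=\mathcal A^G$ with the uniform product measure $\pi$ and the action $(x\cdot g)(k)=x(gk)$. This action is ergodic and essentially free. The initial state $\beta=X_0$ is a random scenery, and $X_t$ is that scenery seen from $S_t$.

### 5.1. A stable phase for non-Liouville walks

**Proposition 5.1.** *If $(|h|^2,\pi)<2\mathsf a$, then $R(h)=R^*(h)=0$.*

*Proof.* It suffices to treat $R$. By Lemma 3.1, we may replace $h$ by its conditional expectation given the coordinates in a finite set $W\subset G$. Choose $b,b'$ with
$$
\tfrac12(|h|^2,\pi)<b<b'<\mathsf a .
$$
For large $n$, put $\tau=\lceil b'n/\mathsf a\rceil$ and
$$
E_0=\{g:\ \mu^{*t}(g)\ge e^{-bn}\text{ for some }1\le t\le n\},\qquad E=E_0W .
$$
Then $|E_0|\le ne^{bn}$. Write $\beta_E$ for the restriction of $\beta$ to $E$. Since $d_t\ge R(h)$, the chain rule gives
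$$
(n-\tau)R(h)\le I(\beta;Y_{\tau+1:n}\mid Y_{1:\tau})\le I(\beta_E,Y_{1:\tau};Y_{\tau+1:n})+I(\beta;Y_{1:n}\mid\beta_E).\tag{5.1}
$$
We show that both terms on the right are $o(n)$. As $n-\tau$ grows linearly, this proves the claim.

*First term.* Let $E'=E\cup\bigcup_{t\le\tau}S_tW$. Apart from independent noise, $(\beta_E,Y_{1:\tau})$ is a function of $(\omega_{1:\tau},\beta_{E'})$. Likewise, $Y_{\tau+1:n}$ is a function of $(\omega_{\tau+1:n},(X_t|_W)_{\tau<t\le n})$.

The first of these pairs is independent of $\omega_{\tau+1:n}$, and the second is independent of $\omega_{1:\tau}$. Their mutual information therefore equals their mutual information given $\omega$, which is
$$
\log|\mathcal A|\;\mathbb E\Big|E'\cap\bigcup_{\tau<t\le n}S_tW\Big| .
$$
By (2.1) and $b<b'$, we have $\mathbb P(S_t\in EW^{-1})\to0$ uniformly in $t>\tau$.

The set $S_tW$ meets $\bigcup_{s\le\tau}S_sW$ only if $S_\tau^{-1}S_t$ belongs to a set of at most $n|W|^2$ points determined by $\omega_{1:\tau}$. By (2.1) again, this has probability $o(1)$ uniformly in $t\ge\tau+\sqrt n$. The first term in (5.1) is thus $o(n)$.

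*Second term.* Only finitely many sites affect $Y_{1:n}$, and the sites are independent. Hence
$$
I(\beta;Y_{1:n}\mid\beta_E)\le\sum_{g\notin E}I(\beta_g;Y_{1:n}\mid\beta_{G\setminus\{g\}}).
$$
Let $\Gamma=\bigcup_{1\le t\le n}S_tW$ and $w_g=\mathbb P(g\in\Gamma\mid\beta,Y_{1:n})$.

Given $(Y_{1:n},\beta_{G\setminus\{g\}})$, the law of $\beta_g$ is a mixture. The uniform law has weight $1-\bar w_g$ in it, where $\bar w_g$ is the conditional probability that $g\in\Gamma$. The relative entropy of this mixture with respect to the uniform law is at most its $\chi^2$-divergence, which is at most $|\mathcal A|\bar w_g^2$. By Jensen's inequality, the term indexed by $g$ is at most
$$
|\mathcal A|\,\mathbb E w_g^2=|\mathcal A|\,\mathbb E[w_g\mathbf 1\{g\in\Gamma\}] .
$$
The set $\mathcal L=\{g:w_g>1/n\}$ is a function of $(\beta,Y_{1:n})$. It has at most $n^2|W|$ points, because $\sum_gw_g\le n|W|$. It follows that
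$$
I(\beta;Y_{1:n}\mid\beta_E)\le|\mathcal A||W|\Big(1+\sum_{t=1}^n\mathbb P\big(S_t\in\mathcal LW^{-1}\setminus E_0\big)\Big).\tag{5.2}
$$

Let $\tilde{\mathbb P}$ be the law under which $Y_{1:n}$ is standard Gaussian noise, independent of $(\beta,\omega)$. Under $\tilde{\mathbb P}$ the position $S_t$ is independent of $\mathcal L$. Each event in (5.2) thus has $\tilde{\mathbb P}$-probability at most $n^2|W|^2e^{-bn}$. On the other hand, in $\mathbb P$-probability,
$$
\frac1n\log\frac{d\mathbb P}{d\tilde{\mathbb P}}=\frac1n\sum_{t=1}^n\Big(h(X_t)\cdot V_t+\tfrac12|h(X_t)|^2\Big)\longrightarrow\tfrac12(|h|^2,\pi)<b .
$$
The probabilities in (5.2) therefore tend to zero uniformly in $t$, and the second term is $o(n)$. ∎

### 5.2. The trichotomy

**Theorem 5.2.** *For a finite-range random walk in uniform i.i.d. scenery on an infinite group, exactly one of the following cases occurs.*

1. *The walk is recurrent, and the stable sensors are residual.*
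2. *The walk is transient and Liouville, and the totally unstable sensors contain an open dense set.*
3. *The walk is not Liouville. The stable sensors are residual in the nonempty open set $\{h:(|h|^2,\pi)<2\mathsf a\}$, and the totally unstable sensors have nonempty interior.*

*Proof.* For $\alpha(x)=x(1)$ we have
$$
H(\alpha_{1:n}\mid\omega)=\log|\mathcal A|\;\mathbb E|\{S_1,\dots,S_n\}|.
$$
Together with Section 2.2, this shows that $\mathsf e>0$ if and only if the walk is transient. The first case now follows from Theorem 3.5, and the second from Theorem 4.5. The third follows from Proposition 5.1, Lemmas 3.2 and 3.3, and Theorem 3.5. ∎

For example, simple random walk on $\mathbb Z^d$ falls in the first case for $d\le2$ and in the second for $d\ge3$. On a nonabelian free group it falls in the third.

**Corollary 5.3.** *A finite-range random walk on an infinite group is Liouville if and only if, for every ergodic and essentially free action, the set of stable sensors is either residual or nowhere dense.*

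*Proof.* If the walk is Liouville, apply Theorem 3.5 when $\mathsf e=0$ and Theorem 4.5 when $\mathsf e>0$. If it is not, the third case of Theorem 5.2 provides an action for which neither alternative holds. ∎

## 6. Conclusions

For signals driven by a Liouville walk through an ergodic and essentially free action, the question raised in [6] has a sharp answer. Stable filters are many when the fibre entropy vanishes and few when it is positive. In the second case instability needs neither a symmetry nor small noise, and it occurs even when the signal alone forgets its initial state.

These results concern the uniform topology on continuous sensors. The perturbations used in Theorem 4.5 are very irregular, and we have not proved density in Hölder or smooth topologies. For non-Liouville walks we have established a stable phase only for i.i.d. scenery.

## Appendix A. Proof of Lemma 3.2

Let (S1′) be property (S1) with $\xi_t$ in place of $\pi_t$. The prediction step shows that (S1) implies (S1′). Conversely, $Y_t$ has density $p_t$ given $(X_0,Y_{1:t-1})$, so Bayes' formula gives
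$$
\mathbb E|(f,\pi_t^{X_0}-\pi_t)|\le\int\Big(\mathbb E|(fg^y,\xi_t^{X_0}-\xi_t)|+\|f\|_\infty\,\mathbb E|(g^y,\xi_t^{X_0}-\xi_t)|\Big)dy .
$$
Since $h$ is bounded, $\sup_xg^y(x)$ is integrable in $y$. By dominated convergence, (S1′) implies (S1). In the same way, it implies $\mathbb E\|p_t-q_t\|_{L^1}\to0$.

*Part 1.* We have $|\log(p_t/q_t)(y)|\le C(1+|y|)$, and $p_t,q_t$ have uniformly bounded second moments. By the Cauchy–Schwarz inequality,
$$
R(h)\le d_t\le\mathbb E\int(p_t-q_t)\log\frac{p_t}{q_t}\le C'\big(\mathbb E\|p_t-q_t\|_{L^1}\big)^{1/2}.
$$
In particular, (S1) implies $R(h)=0$.

*Part 2.* If $R(h)=0$, Pinsker's inequality gives $\mathbb E\|p_t-q_t\|_{L^1}\to0$. Take Fourier transforms and divide by that of the Gaussian density. This gives
$$
\mathbb E|(f,\xi_t^{X_0}-\xi_t)|\to0\qquad\text{for } f=e^{iz\cdot h},\ z\in\mathbb R^m .
$$
The functions with this property form a closed subspace of $L^1(\pi)$, since both random measures have mean $\pi$. If $h$ is separating, these exponentials span a dense subspace. So (S1′) holds.

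*Part 3.* Let $f=d\nu/d\pi$. Bayes' formula gives
$$
2\,\mathbb E^\nu D_{tv}(\pi^\nu_t,\pi_t)=\mathbb E\big|\mathbb E[f(X_0)\mid X_t,Y_{1:t}]-\mathbb E[f(X_0)\mid Y_{1:t}]\big| .
$$
Removing $Y_t$ does not change the first conditional expectation. By martingale convergence, it changes the second by $o(1)$ in $L^1$. Read backwards in time, the resulting expression is the one in (S1′) for the reversed model.

Property (S1′) extends from bounded to integrable $f$, and every bounded $f$ is a linear combination of densities. The equivalence follows. ∎

## Appendix B. Proof of Lemma 4.2

Recall that the walk is transient, because $\mathsf e>0$.

*Virtually nilpotent groups.* These have polynomial growth. For large $r$ there is therefore $k\le r^2$ with
$$
|B_{k+1}|\le\Big(1+\frac1{2|B_1|r}\Big)|B_k| .
$$
The set $F=B_k$ has $\iota(F)\le1/r$, and its size is polynomial in $r$. Moreover,
$$
\sum_t\mathbb E\varphi_F(S_t)\le|F|\sum_t\mathbb P(S_t=1),
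$$
and the last sum is finite. This proves the lemma in this case.

From now on, $G$ is not virtually nilpotent. We use the following result of Breuillard, Green and Tao [3, Corollary 11.2].

> For every $K_1\ge1$ there is an integer $K_2$ with the following property. If a group is generated by a finite symmetric set $S$ containing the identity, and a finite set $A\supset S^{K_2}$ satisfies $|A^2|\le K_1|A|$, then the group is virtually nilpotent.

**Step 1: almost invariant sets exist.** We have $I(\omega_1;S_n)=H(S_n)-H(S_{n-1})\to0$. By Pinsker's inequality, $\|s\mu^{*(n-1)}-\mu^{*n}\|_1\to0$ for every $s$ in the support of $\mu$. The Cesàro averages of $\mu^{*n}$ are thus asymptotically invariant under left translation by $B_1$. Their level sets include sets with arbitrarily small $\iota$. Hence
$$
v(r)=\min\{|F|:\iota(F)\le1/r\}<\infty .
$$

**Step 2: there is $q\ge2$ such that $v(qr)\ge q^3v(r)$ for all large $r$.** Choose $k$ so large that $q=3k$ satisfies $6(3/4)^{k-1}\le q^{-3}$, and put $K_1=2(4/3)^{k-1}$. Let $F$ attain $v(qr)$, and write $\varphi=\varphi_F$.

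The function $1-\varphi$ is subadditive, and $\sum_g\varphi(g)=|F|$. The set $A=\{\varphi\ge3/4\}$ therefore satisfies $A^2\subset\{\varphi\ge1/2\}$, so $|A^2|\le2|F|$. For large $r$ it contains $B_{K_2}$. The quoted result forces $|A|\le2|F|/K_1$. Consequently,
$$
\sum_g\varphi(g)^k\le|A|+(3/4)^{k-1}|F|\le2(3/4)^{k-1}|F| .
$$

We now intersect random translates, a familiar device in additive combinatorics. For $x=(x_2,\dots,x_k)\in G^{k-1}$, let $C_x=F\cap Fx_2\cap\dots\cap Fx_k$. Counting gives
$$
\sum_x|C_x\cap gC_x|=|F\cap gF|^k .
$$
Choose $C=C_x$ with probability $|C_x|/|F|^k$. Then $\mathbb E\varphi_C(g)=\varphi(g)^k$, and so
$$
\mathbb E\,\iota(C)\le k\,\iota(F),\qquad\mathbb E|C|=\sum_g\varphi(g)^k .
$$
By Markov's inequality, some $C$ satisfies both $\iota(C)\le3k\,\iota(F)\le1/r$ and $|C|\le q^{-3}|F|$. This proves the claim.

**Step 3: an energy inequality.** Let $F$ now attain $v(r)$, with $r$ large. Suppose that $0<|C|\le8^j|F|$, and let $i$ be least with $q^i>2^j$. Step 2 gives $|C|<v(q^ir)$, and hence
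$$
\iota(C)\ge\frac1{q2^jr}.\tag{B.1}
$$
On $\ell^2(G)$, put $Pu(g)=\sum_s\mu(s)u(sg)$ and
$$
\mathcal E(u)=\langle u-Pu,u\rangle=\tfrac12\sum_s\mu(s)\|u(s\,\cdot)-u\|_2^2 .
$$
Below, $c_1$ and $c_2$ depend only on $\mu$ and $q$.

Let $w\ge0$ be supported on at most $8^j|F|$ points. Apply (B.1) to the level sets of $w^2$, and then the Cauchy–Schwarz inequality, as in the proof of Cheeger's inequality:
$$
\frac{\|w\|_2^2}{q2^jr}\le\sum_{s\in B_1}\|w^2(s\,\cdot)-w^2\|_1\le2\|w\|_2\sum_{s\in B_1}\|w(s\,\cdot)-w\|_2 .
$$
Thus $\|w\|_2\le c_12^jr\,\mathcal E(w)^{1/2}$.

Given $u\ge0$ in $\ell^2(G)$, let $a_j$ be its $8^j|F|$-th largest value. Decompose $u=\sum_{j\ge0}u_j$, where
$$
u_0=(u-a_0)_+,\qquad u_j=(\min(u,a_{j-1})-a_j)_+\quad(j\ge1).
$$
Each $u_j$ is supported on at most $8^j|F|$ points, and $\mathcal E(u_j)\le\mathcal E(u)$.

We have $\langle\mathbf 1_F,u_0\rangle\le|F|^{1/2}\|u_0\|_2$. For $j\ge1$, the function $u_j$ attains its maximum on at least $8^{j-1}|F|$ points, so
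$$
\langle\mathbf 1_F,u_j\rangle\le8^{-(j-1)/2}|F|^{1/2}\|u_j\|_2 .
$$
Since $2<\sqrt8$, summation over $j$ gives
$$
\langle\mathbf 1_F,u\rangle^2\le c_2r^2|F|\,\mathcal E(u).\tag{B.2}
$$

**Step 4: occupation times.** For $0<z<1$, let $u=\sum_tz^tP^t\mathbf 1_F$. Then
$$
\langle\mathbf 1_F,u\rangle=\langle u-zPu,u\rangle\ge z\,\mathcal E(u).
$$
With (B.2), this yields $\langle\mathbf 1_F,u\rangle\le c_2r^2|F|/z$. Since $\langle\mathbf 1_F,P^t\mathbf 1_F\rangle=|F|\,\mathbb E\varphi_F(S_t)$, letting $z\uparrow1$ gives $\sum_t\mathbb E\varphi_F(S_t)\le c_2r^2$. ∎

## Appendix C. Proof of Lemma 4.3

**Parameters.** Take $c$ from Lemma 4.2, and put $b=2c+2$ and $A=2b$. Let $t_0\ge2A$ be a large integer, depending on the walk, $\eta$ and $\delta$. Define
$$
t_{i+1}=t_i^{\,b},\qquad Q_i=t_i^{\,2c+1}.
$$
Let $F_i$ be the set of Lemma 4.2 for $r=t_i^2$, and put $\phi_i(s)=\mathbb E\varphi_{F_i}(S_s)$. Then
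$$
\iota(F_i)\le t_i^{-2},\qquad\sum_s\phi_i(s)\le Q_i/t_i.\tag{C.1}
$$
The number $\log Q_{J+1}$ is a constant multiple of $b^J$, so we can fix $J\ge1$ with $A^J\ge\log Q_{J+1}$. Put $Q=2Q_J$ and $\rho=A^J/Q$.

Given a multiple $n$ of $Q$, let $J'\ge J$ be least with $t_{J'+1}\ge n$. Set
$$
D_i=16\lceil1/\eta\rceil(2A)^{i+1}\quad(i<J),\qquad D_i=Q_{i+1}\quad(J\le i\le J').
$$

**Sampling times.** Let the $U_{i,k}$ be independent and uniform on $\{0,\dots,Q_i-1\}$. Define $\mathcal C_0=\{0\}$ and
$$
\mathcal C_{i+1}=\bigcup_{k=0}^{A-1}(2kQ_i+U_{i,k}+\mathcal C_i)\quad(i<J),\qquad \mathcal T=\bigcup_{k=0}^{n/Q-1}(1+2kQ_J+U_{J,k}+\mathcal C_J).
$$
By induction, the translates in each union occupy successive disjoint intervals, and $\mathcal C_i$ consists of $A^i$ points of $[0,t_i)$. In particular, $A^i\le t_i$ for $i\le J$, and $\rho\le1/t_0\le\delta$. Property 1 holds for every realisation.

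**Ideal labels.** For each level $0\le i\le J'$, give every $g\in G$ a uniform mark in $[0,1]$ and a uniform *tag* in $\{1,\dots,D_i\}$, all independently. The level-$i$ *anchor* at time $t$ is the point of $S_tF_i$ with the least level-$i$ mark. The ideal label at time $t$ is the list of the tags of its anchors.

The level-$i$ anchor changes in one step with probability at most $t_i^{-2}$. The anchors at times $s<t$ coincide with probability at most $\phi_i(t-s)$. For large $t_0$, the ideal label thus changes in one step with probability at most $\sum_it_i^{-2}\le\delta/8$.

**Repetitions.** Specify a time $t\in\mathcal T$ by its indices in the unions above. We bound the expected number of earlier $s\in\mathcal T$ with the same ideal label.

Suppose first that the highest level at which the indices of $s$ and $t$ differ is $i<J$. There are at most $A^{i+1}$ such $s$. The lag $t-s$ contains an independent uniform variable with $Q_i$ values. By (C.1), the level-$i$ anchors therefore coincide with probability at most $1/t_i$. Distinct anchors have the same tag with probability $1/D_i$. These $s$ contribute at most
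$$
\sum_{i<J}A^{i+1}\Big(\frac1{t_i}+\frac1{D_i}\Big).
$$

The remaining $s$ lie in earlier translates of $\mathcal C_J$. For each of the $A^J$ positions within $\mathcal C_J$, the corresponding lags are conditionally uniform on disjoint sets of size $Q_J$. By (C.1), the times $s$ that share the level-$J$ anchor of $t$ contribute at most $A^J/t_J$.

If the level-$J$ anchors differ, let $i\in[J,J']$ be the highest level at which the anchors differ. Equal labels require equal level-$i$ tags, which has conditional probability $1/D_i$. In addition, either $i=J'$ or the level-$(i+1)$ anchors coincide. Summing over $s$ gives at most
$$
\frac1{D_i}\cdot\frac{Q_{i+1}}{t_{i+1}}=\frac1{t_{i+1}} .
$$
Here we used (C.1) for $i<J'$, and the bound $n\le t_{J'+1}$ for $i=J'$.

In total, the probability that the label at time $t$ repeats an earlier one is at most
$$
\frac\eta{16}+\sum_{i\ge0}\frac{A^{i+1}+1}{t_i}.
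$$
This is at most $\eta/8$ for large $t_0$.

**Entropy.** Condition on $\mathcal T$. For $i\le J$, the set $\mathcal T$ is a union of $N/A^i$ translates of $\mathcal C_i$. On each translate the level-$i$ tag is constant, except with probability at most $1/t_i\le A^{-i}$. Its entropy there is at most $\log2+2\log D_i\le3\log D_i$. By the choice of $J$, these levels contribute at most
$$
3N\Big(1+\sum_{i<J}A^{-i}\log D_i\Big).
$$
The sum is bounded in terms of $c$ and $\eta$ only.

For $i>J$, the level-$i$ tags at all times $1,\dots,n$ have entropy at most
$$
\log D_i+n\big(H_b(t_i^{-2})+t_i^{-2}\log D_i\big)\le\log D_i+\frac n{t_i},
$$
provided that $t_0$ is large. Now $\sum_{i>J}n/t_i\le n/Q\le N$. Also, $\sum_{J<i\le J'}\log D_i=O(\log n)$, which is at most $N$ for large $n$.

Given $\mathcal T$, the ideal labels on $\mathcal T$ therefore have entropy at most $KN/8$, where $K$ depends only on $c$ and $\eta$.

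**Labels as functions of the state.** Let $B=B_n\bigcup_{i\le J'}F_i$. Choose names $\theta$ that are injective on $B$ outside a set of measure $\varepsilon$. Attach the marks and tags to the values of $\theta$ instead of the points of $G$. Let $\lambda(x)$ list, for each $i$, the level-$i$ tag of the value in $\{\theta(x\cdot u):u\in F_i\}$ with the least level-$i$ mark.

The joint law of $\mathcal T$ and $(\lambda(X_t))_{0\le t\le n}$ is within $\varepsilon$ of its ideal counterpart in total variation. Both laws live on a finite set that does not depend on $\varepsilon$.

Now condition on $\mathcal T$, the marks and the tags. Conditioning does not increase entropy on average. For small $\varepsilon$, the quantities in properties 2, 3 and 4 thus have averages at most $\delta/4$, $KN/4$ and $\eta N/4$. By Markov's inequality, some realisation satisfies all three properties. ∎
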